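# Sharp Convergence Exponents for Nondegenerate Contextual Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For contextual restless bandits with $N$ identical arms and a periodic context, Chen and Hou bound the gap between their relaxation and the optimum by $O(\sqrt N)$. This paper determines the exponent of that gap for irreducible finite Markov contexts, assuming a nondegenerate relaxation, a fluid path with positive margin, and independent initial states of full support. The answer depends on one number $\kappa$, defined by the moments of a product of random matrices. With discounting and finite $\kappa$, the gap is $N^{1-\max(\kappa,1)/2+o(1)}$, and the index policy falls short of the relaxation by $N^{1-\kappa/2+o(1)}$. The first formula also holds for the long-run average reward when transition probabilities are positive, apart from one marginal case. Three-state arms realize every $\kappa>0$.

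## I. Introduction

Restless bandits [1] model the allocation of a limited number of activations among many Markov decision processes. They are usually studied through a relaxation that imposes the budget only on average [2]. Motivated by demand response, Chen and Hou [3] introduced contextual restless bandits (CRB), in which an exogenous Markov context affects all arms. They relax the budget with one multiplier per context and derive an index policy. For identical arms, a periodic context and a steady-state start, their Theorem 1 bounds the relaxation gap by $O(\sqrt N)$.

It remains to know when the order $\sqrt N$ can be improved, when periodicity can be dropped, and how fast the index policy converges. The last two questions are examined in [3] only by simulation.

The closest earlier results concern average rewards without contexts. Gast, Gaujal and Yan [4] obtain an exponentially small gap under nondegeneracy and a global attractor condition. Hong, Xie, Chen and Wang [5] replace the latter by stability of one linearized matrix, and prove an $\Omega(\sqrt N)$ gap for a class of unstable instances. For discounted rewards without contexts, Zhang and Frazier [6] give policies with gap $O(\sqrt N)$. With shared random signals, Brown and Zhang [7] obtain asymptotic optimality from a larger relaxation with history-dependent multipliers. Tang et al. [8] show that an index policy can lose a constant fraction in a variant of the CRB. None of these works identifies the exponent of the CRB gap.

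*Contributions.* Under the nondegeneracy condition of Section III, we prove three results.

1. The discounted gap is $O(\sqrt N)$ if the margin of the fluid path is nonnegative, and $\Theta(N)$ otherwise (Theorem 1).
2. For positive margin, we give lower and upper bounds with matching exponents for both the optimum and the index policy (Theorem 2). Even under all assumptions of [3], the gap can have any exponent at most $1/2$, and the loss of the index policy can have any exponent below $1$.
3. For positive margin and positive transition probabilities, we find the exponent of the average-reward gap outside one marginal case (Theorem 3). A fair-coin context produces every polynomial exponent between the two regimes of [5].

The number $\kappa$ is a discounted form of Kesten's tail index for random linear recursions [9]. That theory concerns uncontrolled recursions, whereas a lower bound on the gap must hold against every policy.

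Section II states the model and Section III linearizes it. Section IV presents the theorems, Section V constructs examples, and Section VI concludes. The theorems are proved in the appendices.

*Notations.* Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm. Let $Z\subset\mathbb R^{\mathcal S}$ be the space of vectors with coordinate sum zero. Matrix norms and spectral radii refer to the action on $Z$. Positive constants $c,K$ may change from line to line and never depend on $N$ or the policy.

## II. Problem Formulation

### A. Contextual Restless Bandits

There are $N$ arms with a common finite state space $\mathcal S$, where $|\mathcal S|\ge2$. They share the reward $R(g,s,a)$ and kernel $P(s'|g,s,a)$, with $a\in\{0,1\}$. The context $g_t$ is an exogenous irreducible chain on a finite set $\mathcal G$, with kernel $G$ and stationary law $h$.

At time $t$, the decision-maker sees $g_t$ and all states, and activates at most $C_{g_t}=\alpha_{g_t}N$ arms. The arms then move independently. Each $\alpha_g\in(0,1)$ is rational, and $N$ ranges over values that make all $C_g$ integers. Policies may be randomized and history-dependent.

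As in [3], $g_0$ is uniform. Given $g_0=g$, the initial states are independent with law $m_g$. We assume that all entries of $m_g$ are positive, but not that it is a steady state.

For $\beta\in(0,1)$, the value $V^N_\pi$ is the expected total reward discounted by $\beta$. We write $\beta=1$ for the lower limit of the expected average reward per step. In that case we also assume that all entries of $P$ are positive. The optimal value is $V^N_{\rm Pri}$.

### B. Relaxed Problem and Index Policy

The Relaxed problem of [3] imposes the budget $C_g$ only on the expected discounted (or long-run) average over the times with $g_t=g$. Let $V^N_{\rm Rel}$ be its value, and fix optimal multipliers $\lambda_g\ge0$. Put

$$Q(g,s,a)=R(g,s,a)-\lambda_ga+\beta\sum_{g',s'}G(g'|g)P(s'|g,s,a)V(g',s'),$$

where $V=\max_aQ$ if $\beta<1$, and $V+\gamma=\max_aQ$ for a constant $\gamma$ if $\beta=1$. By linear programming duality, $V^N_{\rm Rel}/N$ equals, respectively,

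$$\mathbb E\,V(g_0,s_{1,0})+\mathbb E\sum_t\beta^t\lambda_{g_t}\alpha_{g_t}\qquad\text{or}\qquad\gamma+\sum_gh(g)\lambda_g\alpha_g .$$

The index policy [3, Algorithm 1] activates the $C_{g_t}$ arms with the largest index $I(g,s)=Q(g,s,1)-Q(g,s,0)$. Its value is $V^N_{\rm Ind}$. We study

$$\Delta^N_{\rm Pri}=V^N_{\rm Rel}-V^N_{\rm Pri},\qquad\Delta^N_{\rm Ind}=V^N_{\rm Rel}-V^N_{\rm Ind}\ \ge\ \Delta^N_{\rm Pri}.$$

## III. Linearization via Dual Decomposition

### A. Per-Step Loss and Fluid Path

Define the loss per arm at time $t$ by

$$\ell_t=\frac1N\sum_i\Big[\max_aQ(g_t,s_{i,t},a)-Q(g_t,s_{i,t},a_{i,t})\Big]+\lambda_{g_t}\Big(\alpha_{g_t}-\frac1N\sum_ia_{i,t}\Big).$$

It is bounded, and it is nonnegative for feasible actions. Telescoping the definition of $Q$ gives, for every policy, feasible or not,

$$\frac{V^N_{\rm Rel}-V^N_\pi}{N}=\begin{cases}\sum_t\beta^t\,\mathbb E\ell_t,&\beta<1,\\[2pt] \limsup_n\frac1n\sum_{t<n}\mathbb E\ell_t,&\beta=1.\end{cases}\tag{1}$$

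**Assumption 1 (nondegeneracy).** For every context $g$, we have $\lambda_g>0$, and exactly one state $n_g$ has $I(g,n_g)=0$.

Let $\mathcal S_g^+$ be the set of states with positive index, and let $a_g(s)$ be its indicator. Following the linearization in [4], [5], define the matrix $\Phi_g$ by its rows

$$\Phi_g(s,\cdot)=P(\cdot|g,s,a_g(s))+\big(\alpha_g-a_g(s)\big)\big[P(\cdot|g,n_g,1)-P(\cdot|g,n_g,0)\big].$$

The rows sum to one, so $\Phi_g$ preserves $Z$.

Suppose that the arms have distribution $x$, that those in $\mathcal S_g^+$ are activated, and that the remaining budget goes to $n_g$. The expected next distribution is then $x\Phi_g$. This action is possible exactly when

$$d(g,x):=\min\big\{\alpha_g-x(\mathcal S^+_g),\ x(\mathcal S_g^+)+x(n_g)-\alpha_g\big\}\ge0 .$$

The *fluid path* is given by $x_0=m_{g_0}$ and $x_{t+1}=x_t\Phi_{g_t}$. Its *margin* $\delta$ is the infimum of $d(g_t,x_t)$ over all $t$ and all context histories of positive probability. If $\delta\ge0$, every $x_t$ is a probability vector.

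Let $X_t$ be the empirical distribution of the arms, and put $z_t=X_t-x_t\in Z$. Let $\mathcal F_t$ be the history up to and including the actions at time $t$.

**Lemma 1.** *Under Assumption 1, every feasible policy satisfies*

$$z_{t+1}=z_t\Phi_{g_t}+u_t+\xi_t,\tag{2}$$

*with the following properties.*

1. *The vector $u_t$ is $\mathcal F_t$-measurable and $\|u_t\|\le K\ell_t$. Also $\ell_t\ge-c\,d(g_t,X_t)$.*
2. *Given $\mathcal F_t$, the vector $\xi_t$ is centered and independent of all later contexts. For each $p>0$, its conditional $p$th moment is $O(N^{-p/2})$. The same holds for $z_0$ given $g_0$.*
3. *Under the index policy, $\ell_t=0$ whenever $\|z_t\|\le\delta$.*

*Proof.* Write $g=g_t$. Let $Ne_t$ be the unused budget plus the number of arms in states $s\ne n_g$ whose action differs from $a_g(s)$. Assumption 1 gives $ce_t\le\ell_t\le Ke_t$.

Let $y$ be the fraction of all arms that are active and in state $n_g$. Counting activations gives
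$$|y-\alpha_g+X_t(\mathcal S_g^+)|\le e_t .$$
Hence $u_t:=\mathbb E[X_{t+1}|\mathcal F_t]-X_t\Phi_g$ has norm at most $4e_t$. Since $0\le y\le X_t(n_g)$, we also have $e_t\ge-d(g,X_t)$. This proves part 1.

The remainder $\xi_t$ is an average of $N$ conditionally independent, bounded, centered vectors, and so is $z_0$. Hoeffding's inequality and the exogeneity of the context give part 2.

If $\|z_t\|\le\delta$, then $d(g,X_t)\ge0$, so the index policy has $e_t=0$. ∎

### B. The Critical Moment

Let $\Pi_t=\Phi_{g_0}\cdots\Phi_{g_{t-1}}$ and $M_t(p)=\max_g\mathbb E[\|\Pi_t\|^p\mid g_0=g]$. By the Markov property, $M_t(p)$ is submultiplicative in $t$. Define

$$k(p)=\lim_tM_t(p)^{1/t}=\inf_{t\ge1}M_t(p)^{1/t},\qquad\kappa=\inf\{p>0:\beta k(p)\ge1\},$$

with $\inf\emptyset=\infty$.

Put $L=\max(1,\max_g\|\Phi_g\|)$. Then $k(p)\le L^p$. For $q>p$, Jensen's inequality and $\|\Pi_t\|\le L^t$ give
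$$k(p)^{q/p}\le k(q)\le L^{q-p}k(p).$$
Thus $k$ is continuous, and $\beta k(\kappa)=1$ whenever $0<\kappa<\infty$. If $\beta<1$, then $\kappa>0$, and $\beta k(p)>1$ for all $p>\kappa$. If $\beta=1$, then $\kappa>1$ exactly when $k(1)<1$.

## IV. Convergence Rate Analysis

The first theorem identifies the condition that replaces periodicity.

**Theorem 1.** *Let $\beta<1$ and let Assumption 1 hold. If $\delta\ge0$, then $\Delta^N_{\rm Pri}=O(\sqrt N)$. If $\delta<0$, then $\Delta^N_{\rm Pri}=\Theta(N)$.*

The main theorem shows how far the order $\sqrt N$ can be improved.

**Theorem 2.** *Let $\beta<1$, let Assumption 1 hold, and let $\delta>0$.*

1. *For every $p\in(0,\kappa)$, $\Delta^N_{\rm Ind}=O(N^{1-p/2})$.*
2. *If $\kappa<\infty$, then $\Delta^N_{\rm Pri}=\Omega(N^{1-\max(\kappa,1)/2})$.*
3. *For every $p>\kappa$, $\Delta^N_{\rm Ind}=\Omega(N^{1-p/2})$.*

The proofs are in Appendices B and C. Under the hypotheses of Theorem 2, the two theorems give the following rates.

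| | $\Delta^N_{\rm Pri}$ | $\Delta^N_{\rm Ind}$ |
|---|---|---|
| $\kappa\le1$ | $\Theta(\sqrt N)$ | $N^{1-\kappa/2+o(1)}$ |
| $1<\kappa<\infty$ | $N^{1-\kappa/2+o(1)}$ | $N^{1-\kappa/2+o(1)}$ |
| $\kappa=\infty$ | below every power of $N$ | below every power of $N$ |

For $\kappa<1$ it follows that $V^N_{\rm Pri}-V^N_{\rm Ind}=N^{1-\kappa/2+o(1)}$. The index policy is then worse than the true optimum by polynomially more than $\sqrt N$.

The intuition is as follows. A fluctuation of size $N^{-1/2}$ grows to constant size with discounted probability about $N^{-\kappa/2}$. The index policy does nothing to correct it before then. A policy can instead remove fluctuations at once, paying about $N^{-1/2}$ per arm. Part 2 shows that no policy beats the better of these two options by more than a constant factor.

**Corollary 1.** *Let $\beta<1$, let Assumption 1 hold, and let the context cycle through $1,\dots,T$. As in [3], suppose that $(m_g)$ is the steady state of a stationary optimal policy for the Relaxed problem. Suppose that this policy activates each $n_g$ with a probability $q_g\in(0,1)$. Let $\varrho$ be the spectral radius of $\Phi_1\cdots\Phi_T$. Then the table applies, with*

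$$\kappa=\frac{T\ln(1/\beta)}{\ln\varrho}\quad\text{if }\varrho>1,\qquad\kappa=\infty\quad\text{otherwise}.$$

*Proof.* By complementary slackness, the policy follows $a_g$ outside $n_g$ and uses exactly the fraction $\alpha_g$ in context $g$. Hence $x_t=m_{g_t}$, and $\delta=\min_gm_g(n_g)\min(q_g,1-q_g)>0$. Gelfand's formula gives $k(p)=\varrho^{p/T}$. ∎

In Corollary 1, the intermediate exponents come from discounting. With a random context they persist without it.

**Theorem 3.** *Let $\beta=1$, let all entries of $P$ be positive, let Assumption 1 hold, and let $\delta>0$.*

1. *If $k(1)>1$, then $\Delta^N_{\rm Pri}=\Theta(\sqrt N)$.*
2. *If $k(1)<1$, then $\Delta^N_{\rm Pri}=O(N^{1-p/2})$ for every $p\in(0,\kappa)$. If also $\kappa<\infty$, then $\Delta^N_{\rm Pri}=\Omega(N^{1-\kappa/2})$.*

The proof is in Appendix D. For a constant or periodic context, $k(1)<1$ forces $\kappa=\infty$. This is why the intermediate exponents do not appear in [4], [5].

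*Scope.* If $\beta<1$ and some context with $\lambda_g>0$ has no state of index zero, the gap is $\Omega(\sqrt N)$. Indeed, on $\{g_0=g\}$ we then have $\ell_0\ge c|X_0(\mathcal S_g^+)-\alpha_g|$, whose expectation is $\Omega(N^{-1/2})$. We do not determine the exponent for other failures of Assumption 1, for $\delta=0$, or for $\beta=k(1)=1$. With a random context and finite $\kappa$, positive margin is a substantial restriction, because the context must not drive the fluid path itself along an expanding direction.

## V. Examples with User Fatigue

Let $\mathcal S=\{-1,0,1\}$ represent fatigued, marginal and responsive users. Take $\mathcal G=\{0,1\}$, $\alpha_g=1/2$ and $m_g=m=(\tfrac38,\tfrac14,\tfrac38)$. For parameters $b_0,b_1\in(0,\tfrac32)$, define the positive distributions

$$\mu_g^\pm=m\pm\tfrac{b_g}4(-1,0,1).$$

From state $\pm1$, the next state has law $\mu_g^\pm$ under either action. From state $0$, it has law $\mu_g^-$ if the user is activated and $\mu_g^+$ otherwise. The reward is $R(g,s,a)=a(1+s)+\mathbb I(s\ne1)$.

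For $\lambda_g=1$, we have $\max_a(R-a)=1$ in every state. Hence $V$ is constant and $I(g,s)=s$. Consider the policy that activates state $1$, activates state $0$ with probability $1/2$, and leaves state $-1$ passive. It preserves $m$ in both contexts, meets the relaxed budgets with equality, and maximizes the Lagrangian. So these multipliers are optimal, Assumption 1 holds, and the start is the steady state required in [3].

Direct substitution gives

$$x\Phi_g=m+\tfrac{b_g}2\big(x(1)-x(-1)\big)(-1,0,1).$$

Therefore $x_t=m$, $\delta=1/8$, and $\|\Pi_t\|=b_{g_0}\cdots b_{g_{t-1}}$. It follows that

$$k(p)=\begin{cases}(b_0b_1)^{p/2}&\text{if the contexts alternate},\\ (b_0^p+b_1^p)/2&\text{if they are independent fair coins}.\end{cases}$$

**Proposition 1.** *Let $\kappa_0>0$.*

1. *Some instance with a rational kernel, alternating contexts and $\beta<1$ has $\kappa=\kappa_0$.*
2. *For every $\beta\le1$ close enough to $1$, there are arms with $\kappa=\infty$ under alternating contexts and $\kappa=\kappa_0$ under fair-coin contexts.*

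*Proof.* For part 1, take $b_0=b_1=5/4$ and $\beta=(4/5)^{\kappa_0}$.

For part 2, choose $\eta\in(0,1)$ with $1+\eta<(3/2)^{\kappa_0}$. Set $b_0^{\kappa_0}=(1-\eta)/\beta$ and $b_1^{\kappa_0}=(1+\eta)/\beta$. For $\beta$ near $1$, we have $b_1<3/2$ and $b_0b_1<1$, so alternation gives $\kappa=\infty$. Fair coins give $\beta k(\kappa_0)=1$. For $p<\kappa_0$, strict concavity gives $k(p)<\beta^{-p/\kappa_0}\le1/\beta$. ∎

For a concrete case, take $(b_0,b_1)=(0.7,1.4)$ and the discount $\beta=0.97$ used in [3]. With alternating contexts, the total loss of the index policy vanishes faster than every power of $N$. With fair coins, $\kappa\approx0.81$. The relaxation gap is then $\Theta(\sqrt N)$, and the loss of the index policy has exponent about $0.60$. The relaxed value and the indices are identical in the two cases.

## VI. Conclusion

For nondegenerate discounted instances with positive margin, the exponent $1/2$ in [3, Theorem 1] can be lowered exactly when $\kappa>1$, and then only to $1-\kappa/2$. The index policy is asymptotically optimal on all these instances, but its per-arm convergence exponent can be arbitrarily small. The relaxed value and the indices do not reveal which rate applies.

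## Appendix A: Two Lemmas on Random Products

Let $\hat z_t$ solve (2) with the $u_t$ omitted, so that $\hat z_0=z_0$ and $\hat z_{t+1}=\hat z_t\Phi_{g_t}+\xi_t$.

**Lemma 2.** *If $\beta k(p)<1$, there is $r<1/\beta$ such that, for all $t$,*
$$\mathbb E\|\hat z_t\|^p\le KN^{-p/2}\sum_{n=0}^tr^n .$$

*Proof.* Choose $k(p)<r_0<r<1/\beta$. Unrolling the recursion gives $\hat z_t=\sum_{n=0}^tv_n$, where $v_n$ is $z_0$ or some $\xi_j$, multiplied by $n$ consecutive matrices. Conditioning on all contexts and using Lemma 1,
$$\mathbb E\|v_n\|^p\le KN^{-p/2}M_n(p)\le KN^{-p/2}r_0^n .$$
Finally, $\|\sum v_n\|^p\le K\sum(r/r_0)^n\|v_n\|^p$. This follows from Hölder's inequality if $p>1$, and from subadditivity if $p\le1$. ∎

Call $F:\mathcal G\times Z\to\mathbb R$ *$p$-homogeneous* if it is continuous and $F(g,\theta z)=\theta^pF(g,z)$ for $\theta\ge0$. On such functions define

$$(\mathcal TF)(g,z)=\sum_{g'}G(g'|g)\,F(g',z\Phi_g),$$

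and let $\varphi(g,z)=\|z\|^p$. Then $\mathcal T^t\varphi(g,z)=\mathbb E[\|z\Pi_t\|^p\mid g_0=g]$. For a fixed basis $(z^j)$ of unit vectors of $Z$,

$$cM_t(p)\le\sum_{g,j}\mathcal T^t\varphi(g,z^j),\qquad\mathcal T^t\varphi\le M_t(p)\varphi .\tag{3}$$

The next lemma supplies the functions used in the lower bounds. Part 1 is a version of Protasov's invariant norms [10], proved by the Krein–Rutman resolvent argument. Part 2 plays the role of a Chetaev instability function.

**Lemma 3.**

1. *If $p\ge1$ and $k(p)>0$, there is a nonzero $F$ with $\mathcal TF=k(p)F$ such that each $F(g,\cdot)$ is the $p$th power of a seminorm.*
2. *Let $p>0$. For all but finitely many $r\in(0,k(p))$, some $p$-homogeneous $H$ satisfies $\mathcal TH\ge rH+\varphi$ and takes a positive value.*

*Proof.* Identify $p$-homogeneous functions with continuous functions on the compact set $U=\{(g,z):\|z\|=1\}$.

*Part 1.* For $r>k(p)$, put $F_r=\sum_tr^{-t}\mathcal T^t\varphi$. By Minkowski's inequality, each $F_r(g,\cdot)^{1/p}$ is a norm. Moreover,
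$$\mathcal TF_r=r(F_r-\varphi).$$
By (3) and $M_t(p)\ge k(p)^t$, the maximum $B_r$ of $F_r$ on $U$ tends to infinity as $r\downarrow k(p)$. The norms $(F_r/B_r)^{1/p}$ are 1-Lipschitz in $z$ and have maximum one on $U$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $U$. The $p$th power of the limit is the required $F$.

*Part 2.* Let $\chi(g,z)=\limsup_t(\mathcal T^t\varphi(g,z))^{1/t}$. The sets $\{z:\chi(g,z)\le b\}$, $b\ge0$, are nested subspaces of $Z$. Hence $\chi$ takes finitely many values. Let $r$ be none of them.

Suppose that the range of $\mathcal T-r$ contains no function that is strictly positive on $U$. Separating this range from the open cone of such functions gives a probability measure $\nu$ on $U$ that annihilates the range. Thus
$$\int\mathcal T^t\varphi\,d\nu=r^t\quad\text{for all }t.$$
Let $\nu_g$ be the part of $\nu$ at context $g$. Let $Z_g$ be the span of its support, and let $E_g$ be a basis of $Z_g$. As functions of a linear map $A:Z_g\to Z$, both
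$$\int\|zA\|^p\,d\nu_g(z)\qquad\text{and}\qquad\sum_{z\in E_g}\|zA\|^p$$
are continuous, homogeneous of degree $p$, and zero only at $A=0$. They are therefore within constant factors of each other. Taking $A=\Pi_t$, taking expectations and summing over $g$ gives $r=\max_{g,\,z\in E_g}\chi(g,z)$, a contradiction.

After scaling, some $H$ therefore satisfies $\mathcal TH\ge rH+\varphi$. Suppose that $J=-H$ is nonnegative. Then $\varphi\le rJ$ and $\mathcal TJ\le rJ$, so $\mathcal T^t\varphi\le r^{t+1}J$. By (3), this contradicts $r<k(p)$. ∎

## Appendix B: Proof of Theorem 1

*Step 1): The case $\delta\ge0$.* We use virtual arms, as in [11]. Each starts in the state of its real twin and follows $a_{g_t}$ outside $n_{g_t}$. In $n_{g_t}$ it is activated independently with probability $(\alpha_{g_t}-x_t(\mathcal S^+_{g_t}))/x_t(n_{g_t})$, where $0/0=0$. Given the contexts, the virtual arms are independent with law $x_t$, and each is active with probability $\alpha_{g_t}$. By (1), their value is $V^N_{\rm Rel}$.

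Each real arm shares the actions and transitions of its twin until it is abandoned, and is passive afterwards. At each step we abandon just enough arms to meet the budget. The number of virtual activations is conditionally binomial with mean $C_{g_t}$, so at most $\sqrt N$ arms are abandoned per step in expectation. The lost reward is at most $K\sqrt N\sum_t(t+1)\beta^t$.

*Step 2): The case $\delta<0$.* Condition on a fixed context history of positive probability with $d(g_t,x_t)=-\varepsilon<0$. For every feasible policy, Lemma 1 gives

$$\varepsilon\le K\,\mathbb E\ell_t+\mathbb E\|z_t\|\le K\sum_{j\le t}\mathbb E\ell_j+KN^{-1/2}.$$

By (1), the gap is $\Omega(N)$. It is $O(N)$ because rewards are bounded. ∎

## Appendix C: Proof of Theorem 2

Throughout, $\|z_t\|\le2$. Given $g_0$, the vector $\sqrt Nz_0$ converges in law to a Gaussian. Its support is all of $Z$, because $m_{g_0}$ is positive.

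*Step 1): Upper bound.* Run the index policy, and let $\tau$ be the first time with $\|z_t\|>\delta$. Before $\tau$, Lemma 1 gives $\ell_t=0$ and $u_t=0$. Hence $z_\tau=\hat z_\tau$ when $\tau$ is finite. For $p<\kappa$, Markov's inequality and Lemma 2 give

$$\sum_t\beta^t\mathbb E\ell_t\le K\,\mathbb E\beta^\tau\le K\delta^{-p}\sum_t\beta^t\,\mathbb E\|\hat z_t\|^p\le KN^{-p/2}.$$

By (1), this proves part 1.

*Step 2): Lower bound for every policy.* Let $p=\max(\kappa,1)$, so that $\beta k(p)\ge1$. Take $F$ from Lemma 3 and write $F_t=F(g_t,z_t)$. The function $F$ is convex in $z$ and Lipschitz on bounded sets. Jensen's inequality and Lemma 1 give, for every feasible policy,

$$\mathbb E[F_{t+1}|\mathcal F_t]\ge\sum_{g'}G(g'|g_t)F(g',z_t\Phi_{g_t}+u_t)\ge k(p)F_t-K\ell_t.\tag{4}$$

Multiply by $\beta^{t+1}$, take expectations and sum over $t$. Since $F_t$ is bounded and nonnegative,

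$$K\sum_t\beta^t\mathbb E\ell_t\ge\mathbb EF_0=N^{-p/2}\,\mathbb EF(g_0,\sqrt Nz_0).$$

The last expectation has a positive lower limit, because $F$ is continuous, nonnegative and nonzero. This proves part 2.

*Step 3): Lower bound for the index policy.* Convexity is unavailable for $p<1$, so we use the second part of Lemma 3. Let $p>\kappa$, and choose $r\in(1/\beta,k(p))$ and $H$ as in that lemma. There is a constant $K$ such that

$$|H(g,w+v)-H(g,w)|\le\frac{\|w\|^p}{2L^p}+K\|v\|^p\qquad\text{for all }g,w,v.$$

When $\|v\|/\|w\|$ is small, this follows from uniform continuity and homogeneity. Otherwise both values of $H$ are $O(\|v\|^p)$.

Apply this with $w=z_t\Phi_{g_t}$ and $v=u_t+\xi_t$. Writing $H_t=H(g_t,z_t)$, we obtain

$$\mathbb E[H_{t+1}|\mathcal F_t]\ge rH_t+\tfrac12\|z_t\|^p-K\ell_t^p-KN^{-p/2}.$$

Under the index policy, $\ell_t>0$ implies $\|z_t\|>\delta$. So $K\ell_t^p-\frac12\|z_t\|^p$ is nonpositive whenever $\ell_t$ is below a positive constant. Being bounded above, it is at most $K'\ell_t$ for some constant $K'$. Hence

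$$\mathbb E[H_{t+1}|\mathcal F_t]\ge rH_t-K'\ell_t-KN^{-p/2}.$$

Multiply by $r^{-t-1}$ and sum, conditionally on $(g_0,z_0)$. Since $H_t$ is bounded, $r^{-t-1}\le\beta^t$ and $\ell_t\ge0$,

$$K'\sum_t\beta^t\,\mathbb E[\ell_t\mid g_0,z_0]\ge N^{-p/2}\Big[H(g_0,\sqrt Nz_0)-\frac K{r-1}\Big]^+ .$$

By homogeneity, $H$ exceeds $K/(r-1)$ on a nonempty open set. The expectation of the positive part therefore has a positive lower limit. This proves part 3. ∎

## Appendix D: Proof of Theorem 3

*Step 1): A recovery rule.* We adapt a construction from [12], [13]. Let $y_t(s)\le x_t(s)$ be the mass that the fluid path activates in state $s$. Put $\theta_t=\min_sX_t(s)/x_t(s)\le1$, and activate $\lfloor N\theta_ty_t(s)\rfloor$ arms in each state $s$. This is feasible, and

$$\|z_t\|\le2(1-\theta_t),\qquad\ell_t\le K(1-\theta_t+1/N).$$

Let $\eta>0$ be the smallest entry of $P$. Up to rounding, the mass $\theta_tx_t$ moves to $\theta_tx_{t+1}$ in expectation. The remaining mass contributes at least $\eta(1-\theta_t)$ to each state. Since $\eta\le x_{t+1}(s)\le1$,

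$$1-\theta_{t+1}\le(1-\eta)(1-\theta_t)+K(\|\xi_t\|+1/N).$$

For $p\ge1$, Minkowski's inequality shows that after $n$ steps of this rule,

$$\big(\mathbb E(1-\theta)^p\big)^{1/p}\le(1-\eta)^n+KN^{-1/2}.\tag{5}$$

This holds from any starting configuration, also conditionally on all contexts. Using the rule forever gives $\Delta^N_{\rm Pri}=O(\sqrt N)$.

*Step 2): Upper bound when $k(1)<1$.* Fix $p\in(1,\kappa)$ and proceed in cycles. Each cycle uses the recovery rule for $\lceil\eta^{-1}\ln N\rceil$ steps, and then the index policy until $\|z_t\|>\delta$. The sum of $\ell_t$ over a cycle is $O(\log N)$.

By (5), the proof of Lemma 2 applies from the start of each index phase, with $r<1$. Given the history before a cycle, its index phase therefore lasts fewer than $n$ steps with probability at most $KnN^{-p/2}$. For $n=\lfloor cN^{p/2}\rfloor$, this probability is at most $1/2$.

At most $t/n+1$ cycles of length at least $n$ begin before time $t$. So the expected number of all cycles begun before $t$ is at most $2(t/n+1)$. The average loss is thus $O(N^{-p/2}\log N)$. Increasing $p$ slightly absorbs the logarithm.

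*Step 3): A strict Jensen inequality.* Let $F$ be as in part 1 of Lemma 3, and fix $g^*$ with $F(g^*,\cdot)\not\equiv0$. We claim that for each $B$ there is $c>0$ such that, for all large $N$ and all states and actions,

$$\mathbb E[F(g^*,w+\xi_t)|\mathcal F_t]\ge F(g^*,w)+cN^{-p/2}\quad\text{whenever }\|w\|\le BN^{-1/2}.\tag{6}$$

The covariances of the summands of $\xi_t$ lie in a finite set. Each is nondegenerate on $Z$, because $P$ is positive. If the claim failed, then along a sequence of counterexamples $\sqrt Nw$ would converge to some $\bar w$, and $\sqrt N\xi_t$ would converge in law to a centered Gaussian $\zeta$ with support $Z$. Fatou's lemma would give $\mathbb EF(g^*,\bar w+\zeta)\le F(g^*,\bar w)$. This forces the convex function $F(g^*,\cdot)$ to be affine. That is impossible, since it is nonnegative, nonzero and vanishes at $0$.

*Step 4): Lower bound when $k(1)>1$.* Take $p=1$ and any feasible policy. For a seminorm $f$ and a centered vector $\xi$,
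$$\mathbb Ef(w+\xi)\ge\max\{f(w),\ \mathbb Ef(\xi)-f(w)\}\ge\tfrac12\mathbb Ef(\xi).$$
Together with (6) at $w=0$, this gives $\mathbb EF_{t+1}\ge cN^{-1/2}\,\mathbb P[g_{t+1}=g^*]$. Averaging (4) over time shows that the average loss is at least $c(k(1)-1)h(g^*)N^{-1/2}$. With Step 1, this proves part 1.

*Step 5): Lower bound when $k(1)<1$ and $\kappa<\infty$.* Take $p=\kappa>1$, so that $\mathcal TF=F$. It suffices to consider feasible policies with average loss at most $N^{-1/2}$. Unrolling (2) and using the Markov property gives, for some $r<1$,

$$\mathbb E\|z_t\|\le\mathbb E\|\hat z_t\|+K\sum_{j<t}r^{t-1-j}\,\mathbb E\ell_j .$$

Put $w_t=z_t\Phi_{g_t}+u_t$. By Lemma 2 for the first moment, the upper long-run average of $\mathbb E\|w_t\|$ is at most $KN^{-1/2}$. By Markov's inequality, we can choose $B$, independently of $N$ and the policy, so that the upper long-run average of $\mathbb P[\|w_t\|>BN^{-1/2}]$ is at most $h(g^*)/2$.

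Inserting (6) into (4) gives

$$\mathbb E[F_{t+1}|\mathcal F_t]\ge F_t-K\ell_t+cN^{-\kappa/2}\,G(g^*|g_t)\,\mathbb I\big(\|w_t\|\le BN^{-1/2}\big).$$

Take expectations and average over time. The terms $F_t$ telescope, and the average of $\mathbb E\,G(g^*|g_t)$ tends to $h(g^*)$. The average loss is therefore at least $cN^{-\kappa/2}$. With Step 2, this proves part 2. ∎
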